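# Unique-Games Hardness of $(\log n)^{2/3-\varepsilon}$ for Dual-Flow Transaction Scheduling in Doubling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dual-flow model, transactions and shared objects both move through a network, and a transaction executes where it meets all of its objects. Adhikari, Busch and Poudel state polylogarithmic approximations, multiplied by the maximum number $k$ of objects per transaction, for the communication cost in networks of constant doubling dimension. We show that a polylogarithmic factor is unavoidable in any guarantee independent of $k$.

Assume the Unique Games Conjecture. For every $\varepsilon>0$, there are arbitrarily large $n$-node networks, with doubling dimension bounded in terms of $\varepsilon$, on which approximating the cost within $(\log n)^{2/3-\varepsilon}$ is NP-hard. All objects start at one node. Neither $k$ nor the number of transactions at a node is bounded.

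The hardness comes from choosing the meeting nodes, and it persists when objects are read-only and may be copied. For that version the exponent is optimal: we give a randomized $O((\log D)^{2/3})$ approximation, where $D$ is the diameter. For the original problem we give an $O(\log D)$ approximation. Both hold for every $k$ in networks of constant doubling dimension.

## 1 Introduction

A transaction in a distributed system must obtain every shared object that it accesses. When objects are large, it can be cheaper to send the transaction part of the way toward them. The dual-flow model [2] allows this: moving an object costs $\alpha$ per unit distance, moving a transaction costs $\beta<\alpha$, and they may meet anywhere. A scheduler decides where each transaction executes and in which order the transactions run.

Adhikari, Busch and Poudel [1] study this problem in graphs of constant doubling dimension with diameter $D\le n$, where all objects start at a common node. For transactions with at most $k$ objects, they state an $O(k\log n\log D)$ approximation using a universal tour and an $O(k\log D)$ approximation using a minimum spanning tree. They give no inapproximability result.

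We ask how far such guarantees can be lowered. The factor $k$ can be removed entirely. Once it is removed, the Unique Games Conjecture (UGC) prevents the exponent of the remaining logarithm from dropping below $2/3$. The obstacle lies in choosing the meeting nodes. We isolate this choice as the *placement problem*, in which each object pays only for a Steiner tree on the nodes where it is needed.

| Source | Problem | Network | Bound |
|---|---|---|---|
| [2] | Scheduling | Tree | $O(k)$ |
| [1] | Scheduling | Doubling | $O(k\log n\log D)$ and $O(k\log D)$ |
| Theorem 5.4 | Scheduling and placement | Doubling | $(\log n)^{2/3-\varepsilon}$-hard under UGC, $k$ unbounded |
| Theorem 6.2 | Scheduling | Doubling | $O(\log D)$ |
| Theorem 6.3 | Placement | Doubling | $O((\log D)^{2/3})$, randomized |

*Table 1: Approximating the communication cost when all objects start at one node.*

**Contributions.**

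- Under UGC, scheduling and placement are both NP-hard to approximate within $(\log n)^{2/3-\varepsilon}$. This holds on each of infinitely many fixed unit-weight networks, whose doubling dimension is bounded in terms of $\varepsilon$. Transactions may access many objects, and nodes may hold many transactions.
- Under UGC, every constant factor remains NP-hard with at most one transaction per node, in weighted networks of a fixed doubling dimension. Again $k$ is unbounded.
- For constant doubling dimension and any $k$, placement has a randomized $O((\log D)^{2/3})$ approximation and scheduling has an $O(\log D)$ approximation. Both algorithms use global knowledge.

Consider guarantees whose exponent depends on neither $k$ nor the doubling dimension. Assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best exponent is exactly $2/3$ for placement and lies in $[2/3,1]$ for scheduling. A proof of UGC was recently announced [17]. We keep it as an explicit hypothesis.

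**Techniques.** Our network has $L=\Theta(\log n)$ distance scales. Each transaction has $M\approx L^{2/3}$ candidate meeting nodes, scattered over a segment of a long path. Choosing among them fractionally costs $O(1)$.

Two kinds of objects constrain an integral solution of cost $K$, where $K$ is slightly smaller than $M$. *Guards* follow the paths and make it expensive to meet away from a candidate. Near a typical point, they can afford detours at only $O(K)$ scales. *Carriers* force the meeting nodes to be sparse at most scales. Because of this sparsity, each detour is useful to transactions of only $O(1)$ segment lengths.

Ignoring lower-order factors, a fraction $\exp(-K^2/L)$ of the transactions then have no useful candidate. These must travel $2^{L/K}$ times the length of their segment. That is too expensive unless $K^2/L\gtrsim L/K$, which gives $K\gtrsim L^{2/3}$. A long-code reduction turns this gap into hardness.

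**Applications.** In a fog-cloud system, placement corresponds to assigning tasks to fog nodes while the data sets they read are multicast from the cloud. Our lower bound applies even if a central broker knows the whole batch and may preprocess the network without limit.

**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 constructs the gap instance, Section 5 proves hardness, and Section 6 gives the algorithms. Section 7 lists what remains open.

## 2 Related Work

The closest works are [1] and the $O(k)$ approximation for trees by Busch et al. [2]. For the data-flow model, where only objects move, Busch et al. [3] show that execution time and communication cost cannot be optimized together. With a single object, placement is the single-sink rent-or-buy problem. It has a constant approximation on every graph [7], so our lower bound needs multiple objects.

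Other known lower bounds concern the order of visits. With fixed meeting nodes, scheduling is a form of a priori TSP in the scenario model, for which van Ee et al. [4] prove hardness within small constant factors. The universal tours used in [1] come from [9]. Kravaris [12] proves that every universal order of the plane loses $\Omega(\sqrt{\log N/\log\log N})$ on some $N$-point set. Such bounds concern orders fixed in advance. Ours applies to all polynomial-time schedulers.

Several ingredients are borrowed. Our network is the product of a grid with a discrete version of Laakso's space [14]. Adding up detours over scales is familiar from online Steiner tree [8]. Section 5 adapts the method of Kumar, Manokaran, Tulsiani and Vishnoi [13] for converting LP gaps into hardness. Section 6 begins with filtering [15] and the selection of disjoint balls, as in [7]. The new parts are the instance of Section 4, its analysis, and the rounding with the matching exponent.

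## 3 Technical Preliminaries and Model

The network is a connected graph $G=(V,E,w)$ with $n$ nodes, edge lengths at least $1$, and diameter $D\ge2$. It has doubling dimension at most $\delta$ if each ball can be covered by $2^\delta$ balls of half its radius. Logarithms are to base $2$.

All objects start at a node $v_0$. A transaction $T$ starts at $\mathrm{loc}(T)$ and accesses a set $\mathrm{objs}(T)$ of objects. A *placement* $m$ assigns a meeting node $m(T)$ to every transaction. Write
$$V_o(m)=\{v_0\}\cup\{m(T):o\in\mathrm{objs}(T)\},$$
and let $\mathrm{St}(U)$ be the minimum length of a tree containing $U$. The cost of the placement is
$$\beta\sum_T\mathrm{dist}(\mathrm{loc}(T),m(T))+\alpha\sum_o\mathrm{St}(V_o(m)).$$

A *schedule* is a placement together with a total order on the transactions. Each object walks from $v_0$ through the meeting nodes of its transactions in that order. In the cost of a schedule, the length of this walk replaces $\mathrm{St}(V_o(m))$. A schedule therefore costs at least as much as its placement.

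In a *weighted instance*, individual positive rational weights $\alpha_o$ and $\beta_T$ replace $\alpha$ and $\beta$.

**Lemma 3.1.** *Suppose that all $Z\alpha_o/\alpha$ and $Z\beta_T/\beta$ are positive integers. Replace each object and transaction by that many copies, where each copy of $T$ accesses all copies of its objects. With costs $\alpha$ and $\beta$, the optimal placement and schedule costs are $Z$ times those of the weighted instance.*

*Proof.* Given a weighted solution, execute the copies of $T$ consecutively at $m(T)$. Conversely, given a solution for the copies, keep for each $T$ the copy that travels least. Deleting the others lengthens no tree or walk. ∎

## 4 The Gap Instance

Fix an odd integer $d\ge3$ and let $g$ be a large integer. In Sections 4 and 5, implicit constants depend only on $d$, and $o(\cdot)$ refers to $g\to\infty$. Set
$$K=2^{g(d-2)},\qquad P=2^{gd},\qquad M=2^{g(d+1)},$$
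$$s=\sqrt M,\qquad L=s^3,\qquad \lambda=\log(2M),\qquad R=\lfloor L/(2\lambda)\rfloor.$$
Then
$$K=L^{2/3-2/(d+1)},\qquad K2^g=o(P),\qquad K\lambda=o(M).\tag{1}$$

### 4.1 The Network

Let $X=\{0,\dots,2^L-1\}$. For $0\le j<L$, let $W_j$ be the set of odd multiples of $2^j$ in $X$. The nodes are the triples
$$(x,z,y)\in X\times\{0,1\}^{\{0,\dots,L-1\}}\times X^d.$$
We call $x$ the *position* of the node. There are three kinds of edges, all of length $1$:

- change $x$ by one;
- change one coordinate of $y$ by one;
- flip $z_j$, provided that $x\in W_j$.

Thus $n=2^{(d+2)L}$, and degrees are at most $2d+3$. Let $v_0$ be the all-zero node.

An *interval of level $i$* is a set $\{c2^i,\dots,(c+1)2^i-1\}\subseteq X$ with $c$ an integer. The one containing $x$ is denoted $I_i(x)$.

**Lemma 4.1.** *The network has diameter $D\le(d+4)2^L$ and doubling dimension $O(1)$.*

*Proof.* A *box* of level $i$ restricts $x$ and each coordinate of $y$ to intervals of level $i$, and fixes $z_j$ for all $j\ge i$. An interval of level $i$ meets every $W_j$ with $j<i$. To travel within a box, walk to the left end of the position interval, sweep right while correcting $z$, and then correct $x$ and $y$. So a box has diameter at most $(d+4)2^i$. The whole network is a box of level $L$.

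Consider a ball of radius $r$. If $r<2(d+4)$, it has $O(1)$ nodes. Otherwise take the largest $i\le L$ with $(d+4)2^i\le r/2$. The positions in the ball include $O(1)$ multiples of $2^i$, so only $O(1)$ bits $z_j$ with $j\ge i$ vary in it. The ball therefore meets $O(1)$ boxes of level $i$, each of diameter at most $r/2$. ∎

Cutting $X$ just before each point of $W_j$ divides it into *$j$-runs*, each with at most $2^{j+1}$ points. A *pattern* assigns a bit to every $j$-run, for every $j$. A *track* $\theta$ consists of a pattern and a vector $y\in X^d$. It defines the nodes $\theta(x)=(x,z(x),y)$, where $z_j(x)$ is the bit of the $j$-run containing $x$.

Between $x-1$ and $x$, only the bit $j$ with $x\in W_j$ can change. Hence
$$|x-x'|\le\mathrm{dist}(\theta(x),\theta(x'))\le2|x-x'|.\tag{2}$$

A local change lets a track avoid any one of its nodes.

**Lemma 4.2.** *Let $\theta$ be a track, $x\in X$ and $1\le i<L$. For some $j\in\{i-1,i\}$, flipping the bit of the $j$-run containing $x$ gives a track $\theta'$ with*
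$$\mathrm{dist}(\theta(x),\theta'(X))\ge2^{i-2}.$$
*Moreover, $\theta'(x')=\theta(x')$ whenever $|x'-x|\ge2^{i+1}$.*

*Proof.* The sets $W_{i-1}$ and $W_i$ are at distance $2^{i-1}$. Choose $j$ so that $x$ is at distance at least $2^{i-2}$ from $W_j$.

Every path from $\theta(x)$ to a node $\theta'(x')$ visits a position in $W_j$. Indeed, if $x'$ is in the flipped run, the path must change bit $j$. Otherwise it must cross between two $j$-runs. The last claim follows from the length of a run. ∎

### 4.2 Transactions and Objects

An interval has *rank* $a$ if its level is $\lambda a$. An interval of rank $a\ge1$ consists of $2M$ intervals of rank $a-1$.

Each family below is described by a random experiment. The instance contains one member for every possible outcome.

**Transactions.** Choose uniformly a track $\theta$, a rank $a\in[R]$, and an interval $I$ of rank $a$. Call $(\theta,I)$ the *window*. Then choose $x_1,\dots,x_M\in I$ in turn, each uniformly among the points whose interval of rank $a-1$ has not yet been used.

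The resulting transaction has track $\theta$, rank $a$, and *candidates* $\theta(x_1),\dots,\theta(x_M)$. It starts at $\theta(x_1)$. Its weight is $2^{-\lambda a}$ times its probability.

A *route* is a map $\varphi:X\to V$ such that $\varphi(x)$ has position $x$. Its length is $\sum_{x\ge1}\mathrm{dist}(\varphi(x-1),\varphi(x))$. Every object comes with a list of $M$ routes.

**Guards.** Choose a uniform track $\theta$. All $M$ routes of its guard equal $\theta$. The weight of the guard is $2^{-L}$ times its probability.

**Carriers.** For $b\in[R]$, put two tracks in the same *$b$-bundle* if they have the same pattern and their vectors $y$ agree outside binary digits $\lambda b,\dots,\lambda b+g-1$ of each coordinate. A bundle has $P$ tracks. Any two of them are at distance at least $2^{\lambda b}$, and at equal positions they are within $d2^{\lambda b+g}$.

A random route of the bundle follows an independently and uniformly chosen track of the bundle on each interval of rank $b$. Its length is $O(2^{L+g})$.

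To form a carrier, choose a uniform $b\in[R]$, a uniform $b$-bundle, and $M$ independent random routes of that bundle. Its weight is $2^{-L-g}$ times its probability.

**Accesses.** Transaction $T$ accesses object $o$ exactly when some permutation $\pi$ of $[M]$ puts candidate $t$ of $T$ on route $\pi(t)$ of $o$, for every $t$. For each such pair, fix one permutation $\pi_{T,o}$. In particular, $T$ accesses the guard of every track through all of its candidates.

Call this weighted instance $\mathcal I$. Candidates and routes serve only to define it; a placement may use any nodes. The total weight is at most $1$. By (2) and Lemma 4.1,
$$\Phi:=\sum_T\beta_T\max_{p\text{ candidate of }T}\mathrm{dist}(\mathrm{loc}(T),p)+\sum_o\alpha_o\Big(D+\max_{\varphi\text{ route of }o}\mathrm{length}(\varphi)\Big)=O(1).\tag{3}$$

**Lemma 4.3.** *Let $T$ have track $\theta$ and rank $a$, and let $1\le b<a$. Then $T$ accesses a random carrier of the $b$-bundle of $\theta$ with probability at least $1/2$.*

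*Proof.* The candidates lie in distinct intervals of rank $b$. So the incidences between the $M$ candidates and the $M$ routes are independent, each with probability $1/P=2^g/M\ge(2\ln M)/M$. A random bipartite graph with these parameters has a perfect matching with probability $1-o(1)$ [5]. ∎

### 4.3 Analysis

Suppose that $\mathcal I$ has a placement $m$ of cost at most $K$. We derive a contradiction.

For every object $o$, choose a connected node set $H_o\supseteq V_o(m)$ with
$$2^L\le|H_o|\le\mathrm{St}(V_o(m))+2^L.$$
Write $H_\theta$ for the set of the guard of $\theta$. The weights give
$$\mathbb E_\theta|H_\theta|=O(K2^L),\qquad \mathbb E_{\text{carrier }o}|H_o|=O(K2^{L+g}).\tag{4}$$
By connectivity, for every $p\in H_o$ and every integer $1\le r\le2^L$, at least $r$ nodes of $H_o$ are at distance less than $r$ from $p$.

We first use the carriers. For an interval $I$ of rank $b\in[R]$, call $(\theta,I)$ *marked* if some transaction with track $\theta$ and rank greater than $b$ meets at distance less than $2^{\lambda b-2}$ from $\theta(I)$.

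**Lemma 4.4.** *A random window is marked with probability $o(1)$.*

*Proof.* Fix $b$ and a $b$-bundle, and put $r=2^{\lambda b-2}$. Suppose that $N$ pairs $(\theta,I)$ are marked, with $\theta$ in the bundle and $I$ of rank $b$. Choose a witnessing transaction for each.

If the witness of $(\theta,I)$ accesses a carrier $o$, then $H_o$ has $r$ nodes at distance less than $2r$ from $\theta(I)$. A given node is this close for at most one track of the bundle and at most two intervals. By Lemma 4.3, a random carrier of the bundle satisfies $\mathbb E|H_o|\ge Nr/4$.

The bundle has $P2^{L-\lambda b}$ pairs of rank $b$, so the marked fraction is at most $16\,\mathbb E|H_o|/(P2^L)$. By (4), its average over ranks and bundles is $O(K2^g/P)=o(1)$. ∎

We next use the guards. Let $I$ have level $i$, where $9\le i\le L$. Call $(\theta,I)$ *exposed* if some $p\in H_\theta$ satisfies
$$\mathrm{dist}(p,\theta(X))\ge2^{i-8}\qquad\text{and}\qquad\mathrm{dist}(p,\theta(I))<2^{i+1}.$$
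Say that $(\theta,I)$ *has a detour* if $(\theta',I)$ is exposed for one of the following tracks $\theta'$:

- the track $\theta$ itself;
- a track obtained from $\theta$ by flipping one $(i-4)$-run or $(i-3)$-run that contains a point within $2^{i+2}$ of $I$.

Define
$$J(\theta,x)=\{8\}\cup\{i:(\theta,I_i(x))\text{ has a detour}\}.$$
The extra level $8$ accounts for meeting nodes very close to a candidate.

**Lemma 4.5.** *For uniform $\theta$ and $x$, we have $\mathbb E|J(\theta,x)|=O(K)$.*

*Proof.* An exposed pair $(\theta,I)$ of level $i$ gives $2^{i-9}$ nodes $p'\in H_\theta$ with
$$2^{i-9}<\mathrm{dist}(p',\theta(X))\le\mathrm{dist}(p',\theta(I))<2^{i+2}.$$
For fixed $\theta$ and $p'$, these inequalities hold for $O(1)$ levels and $O(1)$ intervals at each level. Hence the exposed intervals of $\theta$ have total size $O(|H_\theta|)$. By (4),
$$\sum_i\Pr_{\theta,x}[(\theta,I_i(x))\text{ is exposed}]=O(K).$$

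For a fixed $I$, the definition of a detour involves $O(1)$ flips. Each flip preserves the uniform distribution on tracks. So the probability of a detour is at most a constant times the probability of exposure. ∎

**Lemma 4.6.** *Let $T$ have track $\theta$, and let $\theta(x)$ be its candidate nearest to $p=m(T)$. If $2^i\le\mathrm{dist}(p,\theta(x))<2^{i+1}$ with $9\le i\le L$, then $i\in J(\theta,x)$.*

*Proof.* We have $p\in H_\theta$. If $\mathrm{dist}(p,\theta(X))\ge2^{i-8}$, then $(\theta,I_i(x))$ is exposed.

Otherwise choose $x'$ with $\mathrm{dist}(p,\theta(x'))<2^{i-8}$. Every candidate is at distance at least $2^{i-1}$ from $\theta(x')$. By (2), $|x'-x_t|\ge2^{i-2}$ for all $t$, and $|x'-x|\le2^{i+2}$.

Apply Lemma 4.2 at $x'$ with parameter $i-3$. The resulting track $\theta'$ passes through every candidate, so $p\in H_{\theta'}$. Also,
$$\mathrm{dist}(p,\theta'(X))\ge2^{i-5}-2^{i-8}\ge2^{i-8}.$$
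Since $\theta'(x)=\theta(x)$, the pair $(\theta',I_i(x))$ is exposed. The flip is one of those allowed in the definition of a detour. ∎

We now combine the two constraints. Say that a level $i\in J(\theta,x)$ *serves* a rank $a\in[R]$ if either

- $\lambda a\in\{i+1,i+2\}$; or
- $a$ is the least rank such that $\lambda a\ge i+3$ and $(\theta,I_{\lambda a}(x))$ is unmarked.

Call $x$ *useful for $(\theta,a)$* if some level in $J(\theta,x)$ serves $a$. Each level serves at most two ranks. By Lemma 4.5, there is a number $q=\Theta(K/R)$ such that
$$\Pr_{\theta,a,x}[x\text{ is useful for }(\theta,a)]\le q/4.\tag{5}$$

Call a window $(\theta,I)$ of rank $a$ *quiet* if:

1. it is unmarked;
2. no pair $(\theta,I')$, with $I'\supseteq I$ of level at most $\lambda a+s$, has a detour;
3. at most a fraction $q$ of the points of $I$ are useful for $(\theta,a)$.

For large $g$ we have $9\le\lambda\le s$ and $\lambda R+s\le L$, so all levels in condition 2 lie in $[9,L]$.

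**Lemma 4.7.** *A random window is quiet with probability at least $1/2$.*

*Proof.* Condition 1 fails with probability $o(1)$ by Lemma 4.4.

Each level lies in $[\lambda a,\lambda a+s]$ for at most $s/\lambda+1$ ranks $a$. By Lemma 4.5, condition 2 fails with probability
$$O\big((s/\lambda+1)K/R\big)=O(K/M)=o(1).$$

Condition 3 fails with probability at most $1/4$, by (5) and Markov's inequality. ∎

**Lemma 4.8.** *Suppose that $T$ has a quiet window $(\theta,I)$ of rank $a$, and that none of $x_1,\dots,x_M$ is useful for $(\theta,a)$. Then $m(T)$ is at distance at least $2^{\lambda a+s}$ from every candidate.*

*Proof.* Suppose that the nearest candidate $\theta(x)$ is closer. Let $i\ge8$ be the least integer with $\mathrm{dist}(m(T),\theta(x))<2^{i+1}$. Then $i\le\lambda a+s$. Also $i\in J(\theta,x)$, either because $i=8$ or by Lemma 4.6.

Condition 2 gives $i<\lambda a$. Since $i$ does not serve $a$, we get $i+3\le\lambda a$.

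Consider any rank $b<a$ with $\lambda b\ge i+3$. We have $\mathrm{dist}(m(T),\theta(x))<2^{\lambda b-2}$, so $T$ itself marks $(\theta,I_{\lambda b}(x))$. The pair at rank $a$ is unmarked by condition 1. Hence $i$ serves $a$, a contradiction. ∎

**Theorem 4.9.** *For all sufficiently large $g$, every placement of $\mathcal I$ costs more than $K$.*

*Proof.* Continue with the assumed placement of cost at most $K$, and fix a quiet window. Given the earlier choices, each $x_t$ is uniform on more than half of the window. It is therefore useful with probability at most $2q$.

By (1), $qM=O(sK\lambda/M)=o(s)$. So the probability that no $x_t$ is useful is at least
$$(1-2q)^M\ge2^{-4qM}=2^{-o(s)}.$$

A transaction starts at one of its candidates. By Lemma 4.8, each of these transactions travels at least $2^{\lambda a+s}$. Its weight is $2^{-\lambda a}$ times its probability. By Lemma 4.7, the transactions alone cost at least $\frac12\cdot2^{s-o(s)}$. This exceeds $K$, since $K<s^2$. ∎

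## 5 Hardness of Approximation

### 5.1 Unique Games and Influences

A *unique game* is a bipartite multigraph with sides $A$ and $B$, regular on side $A$, with a permutation $\sigma_e$ of $[Q]$ for each edge. A labeling $\ell$ satisfies $e=(v,u)\in A\times B$ if $\sigma_e(\ell(v))=\ell(u)$.

Khot and Regev [11] show that UGC [10] implies the following. For every $\epsilon_0>0$, there is a $Q$ for which it is NP-hard to distinguish these cases:

- **Yes:** some labeling satisfies every edge incident to a set $A'\subseteq A$ with $|A'|\ge(1-\epsilon_0)|A|$.
- **No:** every labeling satisfies at most a fraction $\epsilon_0$ of the edges.

Fix the network and the instance $\mathcal I$, and put $\eta=1/(nD)$. For a permutation $\pi$ of $[M]$, let $\mathcal D_\pi$ be the following distribution on pairs $(t,t')$. The entry $t$ is uniform in $[M]$. Independently, with probability $\eta$ we set $t'=*$, and otherwise $t'=\pi(t)$. The distribution $\nu$ of $t'$ does not depend on $\pi$. The maximal correlation of $t$ and $t'$ is $\rho=\sqrt{1-\eta}<1$.

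For a function $f$ on a product space, $\mathrm{Inf}_j(f)$ is its expected variance in coordinate $j$ when the other coordinates are fixed. Let $N_\gamma f$ average $f$ over resampling each coordinate independently with probability $\gamma$. We call $\mathrm{Inf}_j(N_\gamma f)$ the *noisy influence* of $j$. It is convex in $f$. For $[0,1]$-valued $f$, each noisy influence is at most $1$, and their sum is at most $1/\gamma$.

**Lemma 5.1.** *There are $\gamma,\tau>0$, independent of $Q$ and $\pi$, with the following property. Let $(\xi,\zeta)\sim\mathcal D_\pi^Q$. Suppose that $f(\xi)$ and $f'(\zeta)$ are $[0,1]$-valued, have means at least $2^{-n-1}$, and satisfy $\mathbb E[ff']=0$. Then one of them has a noisy influence greater than $\tau$.*

*Proof.* Mossel's Theorem 1.14 [16] applies because $\rho<1$. It gives $c,\tau>0$, independent of $Q$, such that any two $[0,1]$-valued functions with means at least $2^{-n-1}$ and all influences at most $\tau$ have expected product at least $c$.

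In the Efron–Stein decomposition,
$$\mathbb E[ff']=\sum_S\mathbb E[f_Sf'_S],\qquad |\mathbb E[f_Sf'_S]|\le\rho^{|S|}\|f_S\|_2\|f'_S\|_2$$
(see [16, Section 2]). Applying $N_\gamma$ to both functions preserves their means. It changes their expected product by at most $\max_{j\ge0}\rho^j(1-(1-\gamma)^{2j})$, which is less than $c$ for small $\gamma$. So $N_\gamma f$ or $N_\gamma f'$ has an influence greater than $\tau$. ∎

### 5.2 The Reduction

Given a unique game with $\epsilon_0\le\eta$, we build a weighted instance $\mathcal I'$ on the same network.

- For each $v\in A$, transaction $T$ of $\mathcal I$, and $\xi\in[M]^Q$, create a transaction $(v,T,\xi)$ at $\mathrm{loc}(T)$. Its weight is $\beta_TM^{-Q}/|A|$.
- For each $v\in A$, object $o$ of $\mathcal I$, and $\zeta\in([M]\cup\{*\})^Q$, create an object $(v,o,\zeta)$. Its weight is $\alpha_o\nu^Q(\zeta)/|A|$.
- Take any edges $e=(v,u)$ and $e'=(v',u)$, possibly equal, and any pair with $o\in\mathrm{objs}(T)$. For every $(\xi,\zeta)$ in the support of $\mathcal D_{\pi_{T,o}}^Q$, let $(v,T,\xi\circ\sigma_e)$ access $(v',o,\zeta\circ\sigma_{e'})$.

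**Analysis.** We construct a full schedule in the Yes case and bound every placement in the No case. The same gap therefore holds for both problems.

**Lemma 5.2.** *In the Yes case, $\mathcal I'$ has a schedule of cost at most $\Phi+2$.*

*Proof.* First execute all transactions with $v\notin A'$ at $v_0$. For $v\in A'$, place $(v,T,\xi)$ at candidate number $\xi_{\ell(v)}$ of $T$. Execute these by increasing position of their meeting nodes, keeping transactions with the same meeting node consecutive. Every object then walks at most $nD$.

Consider an object $(v',o,\zeta')$ with $v'\in A'$ and $\zeta'_{\ell(v')}=t'\ne*$. Suppose that a transaction $(v,T,\xi')$ with $v\in A'$ accesses it. Write $\xi'=\xi\circ\sigma_e$ and $\zeta'=\zeta\circ\sigma_{e'}$ as in the construction. Both edges are satisfied, so
$$t'=\zeta_{\ell(u)}=\pi_{T,o}(\xi_{\ell(u)})=\pi_{T,o}(\xi'_{\ell(v)}).$$
The transaction therefore meets on route $t'$ of $o$. The object visits these nodes by increasing position, so it walks at most $D$ plus the length of that route.

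These objects and the transactions with $v\in A'$ cost at most $\Phi$. All remaining objects and transactions have total weight at most $\eta+\epsilon_0$. They cost at most $(\eta+\epsilon_0)nD\le2$. ∎

**Lemma 5.3.** *If $\epsilon_0$ is small enough in terms of $\mathcal I$, then in the No case every placement of $\mathcal I'$ costs at least $K/4$.*

*Proof.* Let $m$ cost less than $K/4$. For $v\in A$, $p\in V$ and $U\subseteq V$, define
$$f^v_{T,p}(\xi)=\mathbf 1[m(v,T,\xi)=p],\qquad f^v_{o,U}(\zeta)=\mathbf 1[V_{(v,o,\zeta)}(m)=U].$$
The number $N$ of these functions for each $v$ depends only on $\mathcal I$.

For $u\in B$, let $f^u_{T,p}(\xi)$ be the average of $f^v_{T,p}(\xi\circ\sigma_e)$ over the edges $e=(v,u)$. Define $f^u_{o,U}$ in the same way, and put
$$c(u)=\sum_{T,p}\beta_T\,\mathrm{dist}(\mathrm{loc}(T),p)\,\mathbb Ef^u_{T,p}+\sum_{o,U}\alpha_o\,\mathrm{St}(U)\,\mathbb Ef^u_{o,U}.$$
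Draw $u$ as the endpoint of a uniform edge. By regularity on $A$, the mean of $c(u)$ is the cost of $m$. So $c(u)<K/2$ with probability at least $1/2$. Fix such a $u$.

For each $T$, the numbers $\mathbb Ef^u_{T,p}$ form a distribution on nodes. By Markov's inequality, some node $p_T$ has probability at least $2^{-n-1}$ and distance from $\mathrm{loc}(T)$ at most twice the mean. Likewise, for each $o$ some set $U_o\ni v_0$ has probability at least $2^{-n-1}$ and Steiner length at most twice the mean.

Suppose that $p_T\in U_o$ whenever $T$ accesses $o$. Then $T\mapsto p_T$ is a placement of $\mathcal I$ with cost at most $2c(u)<K$, contrary to Theorem 4.9. So some $T$ accesses an $o$ with $p_T\notin U_o$.

By the access rule of $\mathcal I'$, the product $f^u_{T,p_T}(\xi)f^u_{o,U_o}(\zeta)$ vanishes on the support of $\mathcal D_{\pi_{T,o}}^Q$. Lemma 5.1 gives a coordinate with noisy influence greater than $\tau$ in one of these two functions. Use it as the label $\ell(u)$.

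For each $v\in A$, list all coordinates with noisy influence at least $\tau/2$ in one of its $N$ functions. The list has at most $2N/(\gamma\tau)$ entries. By convexity, for at least a fraction $\tau/2$ of the edges $e=(v,u)$ at a labeled $u$, the list of $v$ contains $\sigma_e^{-1}(\ell(u))$.

Choose $\ell(v)$ uniformly from its list, and assign all missing labels arbitrarily. The expected fraction of satisfied edges is at least $\gamma\tau^2/(8N)$. This number does not depend on $Q$, so we may take $\epsilon_0$ below it and obtain a contradiction. ∎

**Theorem 5.4.** *Assume UGC. For every $\varepsilon>0$, there are a constant $\delta$ and infinitely many unit-weight networks $G$, with $D\le n$ and doubling dimension at most $\delta$, such that the following holds. For each such $G$ and all rational $\alpha>\beta>0$, both scheduling and placement on $G$ are NP-hard to approximate within $(\log n)^{2/3-\varepsilon}$. All objects start at one node, and no bound is imposed on $k$ or on the number of transactions per node.*

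*Proof.* Choose an odd $d\ge3$ with $2/(d+1)<\varepsilon$. Take the networks of Section 4 for all sufficiently large $g$. Lemma 4.1 gives their stated properties.

For a fixed network, $\mathcal I$ and $Q$ are constants. So $\mathcal I'$ has polynomial size, and Lemma 3.1 removes its weights with $Z$ a constant multiple of $|A|$.

Lemmas 5.2 and 5.3 give a gap of $K/(4\Phi+8)$. By (1) and (3), this is $\Omega(L^{2/3-2/(d+1)})$. It exceeds $(\log n)^{2/3-\varepsilon}$ for large $g$, since $\log n=(d+2)L$. ∎

The analysis in [1] assumes at most one transaction per node. Under that restriction we obtain a weaker conclusion.

**Corollary 5.5.** *Assume UGC. There is a constant $\delta'$ such that scheduling with unbounded $k$ is NP-hard to approximate within any constant factor on weighted networks of doubling dimension at most $\delta'$. This holds with $D\le n$ and at most one transaction per node.*

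*Proof.* Use Theorem 5.4 with $\varepsilon=1/3$ and a network with a sufficiently large gap. Given an instance with $N$ transactions, put $Y=N^2$. Multiply all edge lengths by $Y$, and attach a path of $Y$ unit edges to every node. Move the transactions of each node to distinct nodes among the first $N$ of its path.

Collapsing the paths increases no distance. So an optimum of $C$ becomes an optimum between $YC$ and $YC+\beta N^2=Y(C+\beta)$. The Yes threshold $Z(\Phi+2)$ is at least $\beta$, so at least half of the gap remains.

The new network has $n(Y+1)$ nodes and diameter at most $(D+2)Y\le nY$. A ball of radius at most $8Y$ meets $O(1)$ attached paths, so $O(1)$ balls of half the radius cover it. For a radius $r>8Y$, cover the corresponding original nodes by $O(1)$ balls of radius $r/4$ and enlarge each by $Y$. The doubling dimension is therefore bounded. ∎

## 6 Upper Bounds

In this section, $G$ is any network of doubling dimension $\delta$, and implicit constants depend only on $\delta$. We now set $L=\lceil\log D\rceil+1$ and $s=\lceil L^{1/3}\rceil$.

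### 6.1 Relaxation and Cells

Give each transaction a distribution $y_T$ on $V$, and each object capacities $x_o(e)\ge0$. Require
$$x_o(\partial U)\ge y_T(U)\qquad\text{whenever }o\in\mathrm{objs}(T)\text{ and }v_0\notin U,$$
where $\partial U$ is the set of edges leaving $U$. Put
$$r_T=\sum_py_T(p)\,\mathrm{dist}(\mathrm{loc}(T),p),\qquad \ell_o=\sum_ew(e)x_o(e).$$
Minimizing $\beta\sum_Tr_T+\alpha\sum_o\ell_o$ is a linear relaxation of placement. It is solvable in polynomial time, with separation by minimum cuts. Fix an optimal solution.

Let $N_0=V$, and let $N_i$ be a maximal subset of $N_{i-1}$ with pairwise distances at least $2^i$. Attach each node of $N_{i-1}$ to a nearest node of $N_i$. The nodes whose attachments lead to $c\in N_i$ form a *cell* of level $i$ with *center* $c$. They lie within distance $2^{i+1}$ of $c$.

We regard cells of different levels as distinct, so they form a tree whose root has level $L$. By doubling, a ball of radius $O(2^i)$ contains $O(1)$ centers of level $i$. Thus each cell has at most $\Delta=O(1)$ children. Also, for any tree $F$ in $G$ of length $|F|$,
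$$O(1+|F|/2^i)\text{ centers of level }i\text{ lie within distance }2^{i+5}\text{ of }F.\tag{6}$$

A cell of level $i$ is *remote* if its center is farther than $2^{i+2}$ from $v_0$. Its *port* is its center if it is remote or has level $0$, and is $v_0$ otherwise. A cell $C$ is *$\mu$-heavy for $T$* if $y_T(C)\ge\mu$. It is *$\mu$-heavy for $o$* if it is $\mu$-heavy for a transaction accessing $o$. When measuring lengths, we view edges as continuous segments.

**Lemma 6.1.** *For each object $o$ and $\mu\in(0,1]$, there is a tree $F_\mu\ni v_0$ of length at most $4\ell_o/\mu$ with the following property. If a cell of level $i$ is $\mu$-heavy for $o$, its center is within $2^{i+3}$ of a node of $F_\mu$. If its port is not $v_0$, then also $2^i\le\ell_o/\mu$.*

*Proof.* Consider a remote heavy cell. Integrate the cut constraint over the balls about its center with radii between $2^{i+1}$ and $2^{i+2}$. This annulus contributes at least $\mu2^{i+1}$ to $\ell_o$, which proves the last claim for remote cells. At level $0$, that claim follows from the singleton cut.

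Scan the remote heavy cells by increasing level. Keep a cell if its ball of radius $2^{i+2}$ is disjoint from the balls already kept. Every heavy center is then within $2^{i+3}$ of a kept center or of $v_0$. By disjointness, the sum of $2^{i+1}$ over the kept cells is at most $\ell_o/\mu$.

Start with the capacities $x_o/\mu$. For each kept cell $C$, take a transaction $T$ that witnesses its heaviness. For every $p\in C$, add capacity $y_T(p)/y_T(C)$ along a shortest path from the center to $p$. A set $U$ that contains this center but not $v_0$ now has cut capacity at least
$$\frac{y_T(U)}{\mu}+\frac{y_T(C\setminus U)}{y_T(C)}\ge1.$$
We have a fractional Steiner tree on $v_0$ and the kept centers, of length at most $2\ell_o/\mu$. The cut relaxation of Steiner tree has integrality gap at most $2$ [6], which gives $F_\mu$. ∎

For each $T$, let $i_T\ge0$ be the least integer with $2^{i_T}\ge r_T$. At least half of $y_T$ lies within distance $2r_T$ of $\mathrm{loc}(T)$, and this ball meets $O(1)$ cells of level $i_T$. One of them is $\mu_0$-heavy for $T$, where $\mu_0>0$ depends only on $\delta$. Call it the *base cell* of $T$.

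If $r_T<1/2$, the base cell is the level-$0$ cell $\{\mathrm{loc}(T)\}$. Otherwise $2^{i_T}\le2r_T$. In either case its port is within $O(r_T)$ of $\mathrm{loc}(T)$.

### 6.2 Scheduling

Send each transaction to the port of its base cell. Execute those at $v_0$ first, and the others in preorder of their base cells.

**Theorem 6.2.** *For constant doubling dimension and a common starting node for the objects, this is a polynomial-time $O(\log D)$ approximation for scheduling, for every $k$.*

*Proof.* Each transaction travels $O(r_T)$. Fix an object $o$. By Lemma 6.1 with $\mu=\mu_0$, all its meeting nodes are within $O(\ell_o)$ of $v_0$. This bounds its first step.

A later step between distinct base cells, whose lowest common ancestor has level $i$, costs $O(\min\{2^i,\ell_o\})$. That ancestor is $\mu_0$-heavy for $o$. In preorder, each cell is the lowest common ancestor for at most $\Delta$ such steps.

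By Lemma 6.1 and (6), there are $O(1+\ell_o/2^i)$ such cells of level $i$. Each level therefore contributes $O(\ell_o)$, and the walk has length $O(L\ell_o)$. ∎

### 6.3 Placement

Put $\mu=\mu_0/(\Delta s^2)$ and proceed as follows.

1. Open the root and every cell whose level is divisible by $s$. Open each other cell independently with probability $1/s$.
2. For each $T$, consider the descendants of its base cell, including itself, that are $\mu$-heavy for $T$. If one is open, choose an open one of highest level.
3. Otherwise choose the lowest open ancestor of the base cell.
4. Place $T$ at the port of the chosen cell.

**Theorem 6.3.** *For constant doubling dimension and a common starting node for the objects, this polynomial-time algorithm has expected cost $O((\log D)^{2/3})$ times the optimal placement cost, for every $k$.*

*Proof.* **Transactions.** If $r_T<1/2$, then $T$ does not move. Otherwise Step 2 moves it $O(r_T)$, and Step 3 moves it $O(2^sr_T)$.

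Step 3 can occur only if no heavy descendant has level $0$. In that case, the base cell is partitioned by the non-heavy children of its heavy descendants. So there are at least $\mu_0/(\Delta\mu)=s^2$ heavy descendants. All are closed with probability at most $e^{-s}$. The expected distance is therefore $O(r_T)$.

**Objects.** Fix $o$ and write $F=F_{\mu_0}$. A cell chosen in Step 2 is fewer than $s$ levels below the base cell, since otherwise a higher heavy descendant would be open. A cell chosen in Step 3 is $\mu_0$-heavy. So every chosen cell of level $i$ is $\mu$-heavy for $o$, and its center is within $2^{i+s+4}$ of $F$.

Let $\mathcal C_i$ consist of all level-$i$ cells with these two properties whose port is not $v_0$. This family does not depend on the random choices. Let $p_i$ be the opening probability at level $i$. Joining the chosen ports to $F_\mu$ gives
$$\mathbb E\,\mathrm{St}(V_o(m))\le|F_\mu|+\sum_ip_i2^{i+3}|\mathcal C_i|.\tag{7}$$

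The cells of $\mathcal C_i$ with center within $2^{i+5}$ of $F$ are counted by (6). For any other cell, start at a node of $F_\mu$ within $2^{i+3}$ of its center, and follow $F_\mu$ toward $v_0$ for length $2^i$. Every point of this segment has distance from $F$ in $[2^{i+4},2^{i+s+5}]$. By doubling, each point lies on $O(1)$ such segments of level $i$.

Let $h_i$ be the length of the part of $F_\mu$ in this distance range. Then
$$2^i|\mathcal C_i|=O(2^i+|F|+h_i).$$
Over any $t$ consecutive levels, the probabilities $p_i$ sum to $O(1+t/s)$. The three terms contribute to (7) as follows.

- The family $\mathcal C_i$ is empty unless $2^i\le\ell_o/\mu$, so the first contributes $O(\ell_o/\mu)$.
- The second contributes $O((L/s)|F|)$.
- Each point of $F_\mu$ counts in $h_i$ for $O(s)$ consecutive levels, so the third contributes $O(|F_\mu|)$.

By Lemma 6.1, the total is $O((s^2+L/s)\ell_o)=O(L^{2/3}\ell_o)$. ∎

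## 7 Conclusions

Dual-flow scheduling in doubling networks admits an $O(\log D)$ approximation for transactions of any size. Under UGC, it is NP-hard to reach any fixed exponent below $2/3$ for all constant doubling dimensions, when transaction sizes and the number of transactions per node are unrestricted. For the choice of meeting nodes alone, the exponent $2/3$ is attained. A larger lower bound for scheduling would therefore have to exploit the execution order.

We have not determined the exponent for scheduling within $[2/3,1]$. Our reduction also uses large transactions, so it does not decide whether the $O(k)$ guarantee for trees extends to doubling networks. With one transaction per node, we rule out constant factors but do not obtain a power of $\log n$.
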